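\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Which Load Exponents Allow Multistability in DC Microgrids with Current Sharing and Voltage Balancing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many stable operating points a DC microgrid can have when it feeds ZIE (constant impedance, constant current, and exponential) loads under proportional current sharing and weighted voltage balancing. We call a point stable if it is a nondegenerate local minimum of the network co-content under the balancing constraint. Such points are exponentially stable for a suitable tuning of the consensus controller of Nahata, Turan, and Ferrari-Trecate. We prove that a set of load exponents guarantees at most one stable point in every microgrid if and only if it lies in $[1,\infty)$ or in $(-\infty,1]\cup[2,3]$. Any other set contains exponents $p<1$ and $q\in(1,2)\cup(3,\infty)$. For each such pair and each connected network with $N\ge3$ nodes, we construct loads and ratings giving two stable points in an arbitrarily narrow voltage band, and $\lceil N/2\rceil$ of them if $q<2$. On specially built networks with two reference levels, we obtain $2^{N/6}$ stable points and show, for rational $p$ and $q$, that deciding whether a stable point exists is strongly NP-hard. The ratio of the two levels is constant if $q<2$ and polynomial in $N$ if $q>3$.
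\end{abstract}

\section{Introduction}
In an islanded DC microgrid (DCmG), the distributed generation units (DGUs) are expected to divide the load in proportion to their ratings while holding an average of the voltages at a set value. Consensus-based secondary controllers meet both goals for linear loads \cite{Tucci,Trip}. They do so by giving up control of individual voltages, which are then determined by power-flow equations. With nonlinear loads, these equations may have several solutions, and the operating point may depend on the history of the network.

Nahata, Turan, and Ferrari-Trecate \cite{NTF} brought exponential (E) loads into this setting. An E load absorbs a power proportional to $V^r$, and the devices listed in \cite{NTF} have exponents on both sides of $r=1$. That work proves local stability of any equilibrium at which the E loads with $r<1$ are dominated by local resistive loads. It treats existence and uniqueness for constant power loads, $r=0$, and leaves general exponents to future research.

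For DC grids with fixed-voltage sources and constant power loads, the corresponding questions are settled. Following the results of \cite{SDB,Matveev}, it was shown in \cite{Jeeninga} that every feasible demand has exactly one long-term voltage semistable operating point, and that feasibility is described by a linear matrix inequality. In lossless AC networks, a convex program finds the unique solution inside a convex domain on which the energy function is convex \cite{DLC}. For DCmGs with a mean-voltage constraint and constant power loads, \cite{Chen} relates closed-loop stability under economic dispatch to a power-flow determinant. On the negative side, AC networks can have several stable equilibria under reversed flows \cite{Nguyen} or in differential-algebraic models \cite{Wu}, and AC power-flow feasibility is strongly NP-hard \cite{Bienstock}.

None of these works says whether a theory like that of \cite{Jeeninga}, with a single stable point and a convex test for it, can hold for the equations of \cite{NTF}. We show that the answer depends on the exponents, and we find the exact dividing line.

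\subsection{Paper Contributions}
Our contributions are three-fold. Throughout, stability has the static meaning of Definition \ref{def:stable}, which Lemma \ref{lem:loop} links to the closed loop.

First, we classify the sets of exponents that guarantee at most one stable solution (Theorem \ref{thm:class}). They are the subsets of $[1,\infty)$ and the subsets of $(-\infty,1]\cup[2,3]$. For these sets, a convex program characterizes the stable solution. The positive half is short and follows the convexity-domain method of \cite{DLC}; the main work lies in the converse.

Second, we show that neither tight voltage limits nor a choice of topology can restore uniqueness for any other set (Theorem \ref{thm:band}). On every connected network with $N\ge3$ nodes, suitable loads and ratings give two stable solutions in an arbitrarily narrow band. They give $\lceil N/2\rceil$ if one exponent is below $1$ and another lies in $(1,2)$.

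Third, for each of these other sets, we build DCmGs whose stable solutions correspond one-to-one to the satisfying assignments of a Boolean formula (Theorem \ref{thm:sat}). These networks use two reference levels and widely different ratings. They yield exponentially many stable solutions and, for rational exponents, rule out an exact polynomial-time test for a stable solution unless $\mathrm{P}=\mathrm{NP}$. This contrast resembles the one found by Ahmadi and Zhang \cite{AZ} between local minima of cubic and of quartic polynomials. Here, however, the function must be realized with positive resistances and loads that only consume power.

Section \ref{sec:model} recalls the model, and Section \ref{sec:class} gives the classification. Sections \ref{sec:band} and \ref{sec:sat} contain the two constructions. Section \ref{sec:ex} gives closed-form examples, and Section \ref{sec:concl} concludes.

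\subsection{Preliminaries and notation}
For $x\in\Rset^N$, $[x]$ is the diagonal matrix with diagonal $x$, and $x^\perp$ is the orthogonal complement of $x$. The vector of ones is $\one$. Vector inequalities are componentwise, and electrical quantities are in per unit. We write $\psi[s_0,\dots,s_j]$ for a divided difference, with repeated points allowed.

A family of vectors \emph{positively spans} $\Rset^J$ if every vector is a finite nonnegative combination of its members. This holds if and only if no $c\ne0$ has a nonnegative inner product with all members. For a finite family, the property persists under small perturbations.

\section{DCmG model and secondary control}
\label{sec:model}
\textit{DCmG model:} We use the model of \cite{NTF}. The network is a connected graph with $N\ge2$ nodes and incidence matrix $B$. The positive diagonal matrices $R$, $L$, and $C_t$ contain the line resistances, line inductances, and node capacitances, and $\LL_e=BR^{-1}B^\top$. Node $i$ hosts a DGU with reference $V_{ref,i}>0$ and rated current $w_i>0$ (written $I^s_{ti}$ in \cite{NTF}).

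\textit{Load model:} At a voltage $V_i>0$, the load of node $i$ draws
\begin{equation}
f_i(V_i)=Y_iV_i+\bar I_i+P_iV_i^{r_i-1},\quad Y_i,\bar I_i,P_i\ge0 .
\end{equation}

\textit{Closed loop:} With the controllers of \cite{NTF}, one has
\begin{equation}
\label{eq:loop}
\begin{aligned}
C_t\dot V&=I_t-f(V)-BI,\qquad L\dot I=B^\top V-RI,\\
\dot I_t&=[\alpha](V+\omega)+[\beta]I_t+[\gamma]v,\\
\dot v&=V_{ref}-V-\omega,\\
\dot\Omega&=\LL_c[w]^{-1}I_t,\qquad \omega=[w]^{-1}\LL_c\Omega .
\end{aligned}
\end{equation}
Here $I_t$ and $I$ are the DGU and line currents, and $v$ and $\Omega$ are controller states. A tuning is \emph{admissible} if $\alpha_i<0$, $\beta_i<0$, $0<\gamma_i<\alpha_i\beta_i$, and $\LL_c$ is the Laplacian of a connected undirected graph with positive weights. These are the gain conditions of \cite[Theorem IV.1]{NTF}. The sum $\one^\top\Omega$ is conserved and does not affect the other variables, so we set it to zero.

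Let $\VV=\{V>0: w^\top V=w^\top V_{ref}\}$. Setting the derivatives in \eqref{eq:loop} to zero, as in \cite[Lemma III.1]{NTF}, shows that the equilibria correspond one-to-one to the vectors $V\in\VV$ with
\begin{equation}
\label{eq:pf}
\LL_eV+f(V)=\epsilon w\quad\text{for some }\epsilon\in\Rset .
\end{equation}
We call these vectors \emph{solutions}. They are the critical points on $\VV$ of the classical co-content \cite{Millar},
\[
\Phi(V)=\tfrac12V^\top\LL_eV+\sum_i\int_1^{V_i}f_i(s)\,ds ,
\]
whose Hessian is $H(V)=\LL_e+[f'(V)]$.

\begin{definition}\textbf{(Stable solutions).}
\label{def:stable}
A solution $V$ is semistable if $H(V)$ is positive semidefinite on $w^\perp$, and stable if $H(V)$ is positive definite on $w^\perp$.
\end{definition}

The next lemma justifies these names. Its proof uses standard arguments and is given in the Appendix.

\begin{lemma}
\label{lem:loop}
The following statements hold:
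\begin{enumerate}
\item If a solution is not semistable, its equilibrium in \eqref{eq:loop} is unstable for every admissible tuning.
\item For any finite set of stable solutions, a single admissible tuning makes all their equilibria locally exponentially stable.
\end{enumerate}
\end{lemma}

\begin{remark}\textbf{(Signs of the constant currents).}
\label{rem:shift}
Replacing $\bar I$ by $\bar I+Kw$ changes $\Phi$ on $\VV$ by a constant. We may therefore use constant currents of either sign in a construction, and make them nonnegative at the end by taking $K$ large.
\end{remark}

\section{Classification of load exponents}
\label{sec:class}
We call $(p,q)$ a \emph{critical pair} if $p<1$ and $q\in(1,2)\cup(3,\infty)$. A set $\RR\subseteq\Rset$ contains no critical pair exactly when
\begin{equation}
\label{eq:tame}
\RR\subseteq[1,\infty)\quad\text{or}\quad\RR\subseteq(-\infty,1]\cup[2,3].
\end{equation}
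Let $\KK$ be the set of $V\in\VV$ at which $H(V)$ is positive semidefinite on $w^\perp$.

\begin{theorem}\textbf{(Exponents that guarantee uniqueness).}
\label{thm:class}
Every DCmG with exponents in $\RR$ has at most one stable solution if and only if \eqref{eq:tame} holds. Under \eqref{eq:tame}, moreover:
\begin{enumerate}
\item $\KK$ is convex, $\Phi$ is strictly convex on $\KK$, and there is at most one semistable solution.
\item A stable solution exists if and only if $\Phi$ has a minimizer on $\KK$ at which $H$ is positive definite on $w^\perp$. That minimizer is the stable solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\one\notin w^\perp$, we have $d^\top\LL_ed>0$ for all nonzero $d\in w^\perp$. If all $r_i\ge1$, then $f_i'\ge0$. Hence $\KK=\VV$ and $\Phi$ is strictly convex on it.

Suppose instead that all $r_i\in(-\infty,1]\cup[2,3]$. Then
\[
f_i'''(V_i)=P_i(r_i-1)(r_i-2)(r_i-3)V_i^{r_i-4}\le0 .
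\]
Thus $V\mapsto d^\top H(V)d$ is concave for each $d$, and $\KK$ is convex. Take distinct points $V$ and $V+d$ of $\KK$. The function $\chi(t)=d^\top H(V+td)d$ is concave on $[0,1]$ and nonnegative at both ends. If $d_i\ne0$ at a node with $r_i<1$ and $P_i>0$, then $\chi$ is strictly concave, hence positive on $(0,1)$. Otherwise $\chi\ge d^\top\LL_ed>0$. So $\Phi$ is again strictly convex on $\KK$.

In both cases, a semistable solution is a critical point lying in $\KK$, and is therefore the unique minimizer on $\KK$. Conversely, a minimizer at which $H$ is positive definite on $w^\perp$ is interior to $\KK$ relative to $\VV$, and is therefore a stable solution.

If \eqref{eq:tame} fails, $\RR$ contains a critical pair, and Theorem \ref{thm:band} below provides two stable solutions.
\end{proof}

\begin{remark}\textbf{(Why stable solutions are counted).}
If $r_i<1$ and $P_i>0$ at every node, a solution always exists. Indeed, $\Phi$ extends to an upper semicontinuous function on the closed simplex $\overline\VV$, and so attains a maximum. At a boundary point, either $\Phi=-\infty$ or its derivative towards an interior point is $+\infty$. The maximum is thus interior and solves \eqref{eq:pf}. Mere existence therefore says little about whether the DCmG can operate.
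\end{remark}

\begin{remark}\textbf{(The load bound of \cite{NTF}).}
The stability theorem of \cite{NTF} requires $f_i'(V_i)>0$ wherever $r_i<1$. At most one solution meets this bound, whatever the exponents: each $f_i'$ is monotone, so $\Phi$ would be strictly convex on the segment between two such solutions. The results below show what can happen once the bound is dropped.
\end{remark}

\section{Multistability in a narrow voltage band}
\label{sec:band}
In the first construction, one node has a negative incremental conductance and is held in place by voltage balancing. The other nodes shape the total voltage response.

\begin{theorem}\textbf{(Stable solutions close to nominal).}
\label{thm:band}
Let $(p,q)$ be a critical pair and $\delta>0$. Fix any connected network with $N\ge3$ nodes and any line parameters. Put $k=\lceil N/2\rceil$ if $q<2$, and $k=2$ if $q>3$. There exist ratings, loads with exponents in $\{p,q\}$, and a common reference for which the DCmG has at least $k$ stable solutions. The reference and all entries of these $k$ solutions lie in $(1-\delta,1+\delta)$.
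\end{theorem}
\begin{proof}
Let $J=2k-1$, so that $3\le J\le N$.

\textit{Step 1: Node types.} A \emph{type} is a function $F$ with $F'(1)\ne0$. Its \emph{response} $\psi$ is defined near $t=0$ by $F(\psi(t))=F(1)+t$ and $\psi(0)=1$. The \emph{active} type is $F(V)=V^{p-1}$. Its response $(1+t)^{1/(p-1)}$ satisfies $\psi'(0)<0<\psi''(0)$. The \emph{passive} types are
\[
F(V)=(V+\zeta V^{r-1})/\lambda,\qquad r\in\{p,q\},\ \lambda>0,
\]
where $\zeta>0$ is small. Their responses are $\psi_r(\lambda t)$, with $\psi_r$ analytic in $(t,\zeta)$ and
\[
\psi_r(t)=1+t-\zeta\big((1+t)^{r-1}-1\big)+O(\zeta^2).
\]
For $j\ge2$, it follows that
\[
\psi_r^{(j)}(0)=-\zeta(r-1)(r-2)\cdots(r-j)+O(\zeta^2).
\]
The product $(r-1)\cdots(r-j)$ has sign $(-1)^j$ for $r=p$ and sign $(-1)^{j-1}$ for $r\in(1,2)$. It is positive for $r>3$ and $j=3$. We can thus fix $\zeta$ so that $\psi_p'(0),\psi_q'(0)>0$, $\psi_p''(0)<0$, and
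\begin{equation}
\label{eq:signs}
\psi_p^{(j)}(0)\,\psi_q^{(j)}(0)<0,\qquad 3\le j\le J .
\end{equation}

\textit{Step 2: The vectors $(\psi'(0),\dots,\psi^{(J)}(0))$ of these types positively span $\Rset^J$.} Suppose $c$ has a nonnegative inner product with all of them. Then
\[
\sum_{j=1}^Jc_j\lambda^j\psi_r^{(j)}(0)\ge0,\qquad \lambda>0,\ r\in\{p,q\}.
\]
If the last nonzero entry of $c$ had index at least $3$, letting $\lambda\to\infty$ would contradict \eqref{eq:signs}. So $c_j=0$ for $j\ge3$. Taking $r=p$ and letting $\lambda\to0$ and $\lambda\to\infty$ gives $c_1\ge0\ge c_2$. For the active type, both terms of $c_1\psi'(0)+c_2\psi''(0)\ge0$ are then nonpositive. Hence $c=0$.

\textit{Step 3: Choice of ratings.} Select finitely many types whose vectors positively span $\Rset^J$. For small $t_1>0$, let $t_j=jt_1$, $j=1,\dots,k$. Let $s_0,\dots,s_J$ list each $t_j$ twice, and set
\[
\mathcal D\psi=\big(j!\,\psi[s_0,\dots,s_j]\big)_{j=1}^J .
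\]
As $t_1\to0$, $\mathcal D\psi$ tends to the vector in Step 2. Fix $t_1$ so small that the vectors $\mathcal D\psi$ still positively span $\Rset^J$. We also require that, on $[0,t_k]$, each selected response satisfies $\psi>0$, $|\psi-1|<\delta$, and $\psi'\ne0$.

Let $\pi$ be a polynomial with $\pi(t_j)=0$ and $\pi'(t_j)=-1$ for all $j$. By Carath\'eodory's theorem for cones, $\mathcal D\pi=\sum_iw_i\mathcal D\psi_i$ with $w_i>0$ and at most $J$ distinct types. Put $S=\sum_iw_i\psi_i$. Since $\mathcal D(S-\pi)=0$, the Hermite interpolant of $S-\pi$ at $s_0,\dots,s_J$ is constant. Therefore
\begin{equation}
\label{eq:S}
S(t_1)=\dots=S(t_k),\qquad S'(t_j)=-1 .
\end{equation}
The active type occurs in $S$ because $S'(t_1)<0$. A passive type occurs because $S(t_1)=S(t_2)$. Split one passive term into copies with positive weights until there are $N$ terms. Assign the terms to the nodes, with the active one at node $1$.

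Give node $i$ the rating $w_i$ and the load $f_i=w_i(F_i-F_i(1))$. Take the common reference $S(t_1)/\one^\top w$. The $k$ distinct vectors $V^{(j)}=(\psi_i(t_j))_i$ then lie in $\VV$ and satisfy $f(V^{(j)})=t_jw$. They are critical points on $\VV$ of $\Phi_0(V)=\sum_i\int_1^{V_i}f_i$.

\textit{Step 4: Stability and lines.} Fix $j$ and put $m_i=w_i\psi_i'(t_j)$. Then $m_i>0$ for $i\ge2$, and \eqref{eq:S} gives $m_1=-(M+1)$ with $M=\sum_{i\ge2}m_i$. For $d\in w^\perp$, the Cauchy--Schwarz inequality yields
\[
d^\top\nabla^2\Phi_0\,d=\sum_i\frac{(w_id_i)^2}{m_i}\ge(w_1d_1)^2\Big(\frac1M-\frac1{M+1}\Big).
\]
The form is positive if $d_1\ne0$, and clearly also if $d_1=0$ and $d\ne0$. So each $V^{(j)}$ is a nondegenerate local minimum of $\Phi_0$ on $\VV$.

By the implicit function theorem, $\Phi_0+\frac\nu2V^\top\LL_eV$ has $k$ nondegenerate local minima in the same band for small $\nu>0$. Dividing this function by $\nu$ gives the co-content of the prescribed network with loads $f_i/\nu$. Remark \ref{rem:shift} completes the proof.
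\end{proof}

\begin{remark}
Critical pairs arise among ordinary loads. For instance, the simulations of \cite{NTF} combine the exponents $0.6$ and $1.45$. We do not claim that the DCmG simulated there is multistable, only that its exponents and topology do not exclude it.
\end{remark}

\section{Exponentially many stable solutions and NP-hardness}
\label{sec:sat}
We now encode a Boolean formula in a DCmG. Each variable becomes a bistable voltage difference. Each clause becomes a small load that collapses when all its literals are at low voltage.

\begin{theorem}\textbf{(Stable solutions encode satisfiability).}
\label{thm:sat}
Fix a critical pair $(p,q)$ and $\delta>0$. Take a formula in conjunctive normal form with $n\ge2$ variables and $m\ge0$ clauses, each with one to three literals. There is a DCmG with $N=6n+m$ nodes and exponents in $\{p,q\}$ such that:
\begin{enumerate}
\item All semistable solutions are stable, and they correspond one-to-one to the satisfying assignments.
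\item The references take two values, $1$ and $a$, and every stable solution satisfies $\|V-V_{ref}\|_\infty<\delta$.
\item If $q<2$, then $a$ is independent of the formula and can be fixed arbitrarily close to $(2-p)/(2-q)$. If $q>3$, then $a$ is polynomial in $N$.
\item If $p$ and $q$ are rational, the data are computable in polynomial time. They are rational, with numerators and denominators bounded by a polynomial in $N$.
\end{enumerate}
\end{theorem}

\subsection{Construction}
In this section, $O(X)$ denotes a quantity of absolute value at most $CN^C|X|$. The constant $C$ depends only on $p$, $q$, and, if $q<2$, on $a$. Thus $O(1)$ may grow polynomially with $N$. We use a large integer $T$, and require finitely many quantities of order $O(T^{-1/4})$ to be below fixed constants. A value of $T$ polynomial in $N$ therefore suffices.

\textit{Load laws:} Let $\kappa_2>0$, $\kappa_1=\kappa_2+2n$, and
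\begin{align*}
h_1(u)&=Yu+\frac{\kappa_1a}{1-p}\big((1+u/a)^{p-1}-1\big),\\
h_2(z)&=\frac{\kappa_2}{q-1}\big((1+z)^{q-1}-1\big).
\end{align*}
Up to constants, these are ZIE currents at the voltages $a+u$ and $1+z$. The second and third Taylor coefficients of $h=h_1+h_2$ at zero satisfy
\begin{align*}
2b_2&=\kappa_1(2-p)/a+\kappa_2(q-2),\\
6b_3&=-\kappa_1(2-p)(3-p)/a^2+\kappa_2(q-2)(q-3).
\end{align*}

If $q<2$, fix $a>\frac{2-p}{2-q}$ and choose $\kappa_2$ so that $\frac{\kappa_2}{\kappa_1}=\frac{2-p}{a(2-q)}$. Then $b_2=0$ and $6b_3=\kappa_2(2-q)\big(3-q-\frac{3-p}{a}\big)$. Since $\frac{2-p}{2-q}>\frac{3-p}{3-q}$, $b_3$ is a positive constant times $n$.

If $q>3$, take $a=T^2$ and $\kappa_2=T^{-2}$. Then $b_2=O(T^{-2})$ and $6b_3=(q-2)(q-3)T^{-2}+O(T^{-4})$.

In both cases $b_3>0$, $b_3=O(1)$, $1/b_3=O(T^2)$, $b_2=O(\sqrt{b_3}/T)$, and $h''''=O(b_3)$ on $[-\frac12,\frac12]$. Define
\begin{gather*}
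\rho=T^{-2},\quad \tau=b_3\rho^2,\quad \eta=\tau\rho,\quad \mu=\sqrt\tau\rho,\\
\sigma=T^{-21},\quad Y=2-\tau .
\end{gather*}
These choices give
\begin{equation}
\label{eq:scales}
\tau=O(T^{-4}),\quad \tau^{-1}=O(T^6),\quad b_2\rho=O(\sqrt\tau/T).
\end{equation}
Since $h'(0)=2-2n-\tau$, for $u=\rho x$ with $x=O(1)$ we have
\begin{align}
h(u)+(2n-2)u&=b_2u^2+\tau\rho(x^3-x)+O(\tau\rho^2),\label{eq:h}\\
h'(u)+2n-2&=2b_2u+\tau(3x^2-1)+O(\tau\rho).\label{eq:dh}
\end{align}

\textit{Nodes:} Index the literals by $\ell\in\{\pm1,\dots,\pm n\}$, where $-\ell$ is the negation of $\ell$. There are three kinds of nodes.
\begin{itemize}
\item Each literal has a \emph{hub} with reference $a$, rating $1$, and load $h_1$.
\item Each literal has a \emph{leaf} with reference $1$, rating $\sigma$, and load $h_2$.
\item Each clause and each literal has a \emph{monitor} $c$ with reference $1$, rating $\sigma$, and load $\eta V^{p-1}/(1-p)$. For a clause, $S_c$ is its set of literals and $\theta_c=2/3$. For a literal $\ell$, $S_c=\{\ell\}$ and $\theta_c=2$.
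\end{itemize}

\textit{Lines:} Join hubs $\ell$ and $k$ by a unit conductance whenever $k\ne\pm\ell$. Join each hub to its leaf by a conductance $1/\eta$. Join monitor $c$ to each hub in $S_c$ by a conductance $\eta/|S_c|$. The network is connected because $n\ge2$. All inductances and capacitances may be set to $1$.

\textit{Constant currents:} Let $u_\ell$, $z_\ell$, and $y_c$ be the deviations of the hub, leaf, and monitor voltages from their references. Let $\bar u_c$ be the mean of $u_\ell$ over $S_c$, and put
\[
g(y)=y+\frac{(1+y)^{p-1}-1}{1-p}.
\]
This function is strictly convex on $(-1,\infty)$, with $g(0)=g'(0)=0$ and $g''(0)=2-p$. In particular, $g\ge0$. Choose the constant currents so that the hub, leaf, and monitor entries of $\nabla\Phi$ are
\begin{align*}
G_\ell&=(2n-2)u_\ell-\sum_{k\ne\pm\ell}u_k+h_1(u_\ell)\\
&\quad+\frac{u_\ell-z_\ell}{\eta}+\eta\sum_{c:\,\ell\in S_c}\frac{u_\ell-y_c}{|S_c|},\\
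\hat G_\ell&=(z_\ell-u_\ell)/\eta+h_2(z_\ell),\\
G_c&=\eta\big(g(y_c)-\bar u_c-\theta_c\rho\big).
\end{align*}
This takes $\bar I_i=O(a/\eta)$, of either sign; Remark \ref{rem:shift} is applied after the analysis. A solution is a positive voltage vector with $G_\ell=\epsilon$, $\hat G_\ell=G_c=\sigma\epsilon$, and
\begin{equation}
\label{eq:bal}
\sum_\ell u_\ell+\sigma\Big(\sum_\ell z_\ell+\sum_cy_c\Big)=0 .
\end{equation}

\subsection{Analysis of equilibria}
Write $x_\ell=u_\ell/\rho$, and $s_i=u_i+u_{-i}$ for $i=1,\dots,n$. Suppose that $V\in\VV$ satisfies
\begin{equation}
\label{eq:small}
u_\ell=O(\rho),\quad z_\ell-u_\ell=O(\eta\rho),\quad y_c=O(1/T).
\end{equation}
Then $\sum_\ell u_\ell=O(\sigma)$ by \eqref{eq:bal}, and the monitor terms of $G_\ell$ are $O(\eta/T)$. Hence \eqref{eq:h} gives
\begin{equation}
\label{eq:sum}
\begin{split}
G_\ell+\hat G_\ell={}&u_\ell+u_{-\ell}+b_2u_\ell^2\\
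&+\tau\rho(x_\ell^3-x_\ell)+O(\tau\rho/T).
\end{split}
\end{equation}
The first lemma locates every semistable solution. It assumes no voltage limits.

\begin{lemma}
\label{lem:locate}
Every semistable solution satisfies \eqref{eq:small}, together with $s_i=O(\mu/T)$, $x_i^3-x_i=O(1/T)$, and
\begin{equation}
\label{eq:mon}
g(y_c)=\bar u_c+\theta_c\rho+O(\rho/T).
\end{equation}
\end{lemma}
\begin{proof}
We first bound $\epsilon$. Test $H$ on the vector equal to $1$ at hub $\ell$, $-1$ at hub $-\ell$, and zero elsewhere. This gives $\kappa_1(V_\ell/a)^{p-2}=O(1/\eta)$ for the hub voltage $V_\ell$. Also $V_\ell\le w^\top V_{ref}=O(a)$. The E current of the hub, $\kappa_1(V_\ell/a)^{p-2}V_\ell/(1-p)$, is therefore $O(a/\eta)$. As neighboring voltages are positive, the hub row of \eqref{eq:pf} bounds $\epsilon$ from above by $O(a/\eta)$. Summing all rows gives $\epsilon\one^\top w\ge\one^\top\bar I$, a lower bound of the same order.

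Thus $\epsilon=O(a/\eta)=O(T^{10})$ and $\sigma\epsilon/\eta=O(T^{-3})$, which proves \eqref{eq:mon}. Since $g\ge0$, the literal monitors give $u_\ell\ge-3\rho$. Since $z_\ell,y_c>-1$, \eqref{eq:bal} gives $\sum_\ell u_\ell<\sigma N$. So $u_\ell=O(\rho)$. Then $g(y_c)=O(\rho)$, which forces $y_c=O(1/T)$.

The leaf equation reads $z_\ell+\eta h_2(z_\ell)=u_\ell+\eta\sigma\epsilon$, and $h_2(z)$ has the sign of $z$. Hence $z_\ell=O(\rho)$, and then $z_\ell-u_\ell=O(\eta\rho)$. This proves \eqref{eq:small}.

The left side of \eqref{eq:sum} equals $(1+\sigma)\epsilon$ for all $\ell$. By \eqref{eq:scales}, $s_i=(1+\sigma)\epsilon+O(\mu/T)$ for all $i$. As $\sum_is_i=O(\sigma)$, we obtain $s_i=O(\mu/T)$.

Finally, subtract \eqref{eq:sum} for $-i$ from \eqref{eq:sum} for $i$. The quadratic terms leave $b_2s_i(u_i-u_{-i})=O(\tau\rho/T)$, and $x_{-i}=-x_i+O(1/T)$. Division by $2\tau\rho$ gives $x_i^3-x_i=O(1/T)$.
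\end{proof}

Next we estimate the Hessian. Denote the hub, leaf, and monitor entries of a vector $d$ by $d_\ell$, $\hat d_\ell$, and $d_c$. Define a norm by
\begin{align*}
Q(d)&=\sum_{i=1}^n(d_i+d_{-i})^2+\frac1\eta\sum_\ell(d_\ell-\hat d_\ell)^2,\\
\|d\|_*^2&=Q(d)+\tau\sum_{i=1}^nd_i^2+\frac\eta T\sum_cd_c^2 .
\end{align*}
If $d\in w^\perp$ and $\|d\|_*=1$, then
\begin{equation}
\label{eq:coords}
\begin{gathered}
|d_i+d_{-i}|\le1,\qquad |d_\ell-\hat d_\ell|\le\sqrt\tau/T,\\
d_\ell,\hat d_\ell=O(\tau^{-1/2}),\qquad |d_c|\le T^{3/2}\tau^{-1/2},\\
\textstyle\sum_\ell d_\ell=O(T^{-16}).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:hess}
Suppose $|x_\ell|\le2$, $|s_i|\le\mu$, and $|z_\ell-u_\ell|\le\tau/T$ for all $\ell$ and $i$. Then, for $d\in w^\perp$,
\begin{equation}
\label{eq:hess}
\begin{split}
d^\top Hd={}&Q(d)+2\tau\sum_{i=1}^n(3x_i^2-1)d_i^2\\
&+\eta\sum_cg'(y_c)d_c^2+O(T^{-1/2})\|d\|_*^2 .
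\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\|d\|_*=1$. Differentiating $\nabla\Phi$ gives exactly
\begin{align*}
d^\top Hd={}&Q(d)-\Big(\sum_\ell d_\ell\Big)^2+\eta\sum_cg'(y_c)d_c^2\\
&+\sum_\ell\Big[\big(2n-2+h_1'(u_\ell)\big)d_\ell^2+h_2'(z_\ell)\hat d_\ell^{\,2}\Big]\\
&+\sum_c\frac{\eta}{|S_c|}\sum_{\ell\in S_c}(d_\ell^2-2d_\ell d_c).
\end{align*}
By \eqref{eq:coords}, the squared sum and the last line are $O(T^{-1/2})$. Replacing $h_2'(z_\ell)\hat d_\ell^{\,2}$ by $h_2'(u_\ell)d_\ell^2$ costs $O(1/T)$. By \eqref{eq:dh}, the square bracket then equals
\[
\big(2b_2u_\ell+\tau(3x_\ell^2-1)\big)d_\ell^2+O(1/T).
\]
Add this for $\ell=\pm i$, noting that $d_{-i}^2-d_i^2=O(\tau^{-1/2})$. By \eqref{eq:scales}, the terms in $b_2$ give
\[
2b_2\big(s_id_i^2+u_{-i}(d_{-i}^2-d_i^2)\big)=O(1/T).
\]
Since $|x_i+x_{-i}|\le\sqrt\tau$, the terms in $\tau$ give $2\tau(3x_i^2-1)d_i^2+O(\sqrt\tau)$. This proves \eqref{eq:hess}.
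\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Describe an assignment by signs $\xi_\ell=-\xi_{-\ell}$, with $\xi_\ell=1$ for a true literal. Let $t_c$ be $\theta_c$ plus the mean of $\xi_\ell$ over $S_c$. A violated clause has $t_c=-1/3$. For a satisfying assignment, all $t_c$ lie in $[1/3,3]$.

For each satisfying $\xi$, define $V^\xi\in\VV$ as follows. Let $y_c$ be the positive root of $g(y_c)=\rho t_c$. Let $u_\ell=z_\ell=\rho\xi_\ell+u_0$, where the common shift $u_0=O(\sigma)$ enforces \eqref{eq:bal}. Put
\[
\UU_\xi=\{V^\xi+d:\ d\in w^\perp,\ \|d\|_*\le\mu T^{-3/4}\}.
\]
We will use that, for $y=O(1/T)$,
\begin{equation}
\label{eq:g}
\begin{aligned}
g(y)/\rho&=\tfrac{2-p}2(Ty)^2+O(1/T),\\
Tg'(y)&=(2-p)Ty+O(1/T).
\end{aligned}
\end{equation}

\textit{Every semistable solution $V$ lies in some $\UU_\xi$.} By Lemma \ref{lem:locate}, each $x_i$ is within $O(1/T)$ of $-1$, $0$, or $1$, and Lemma \ref{lem:hess} applies. Take $d_i=\hat d_i=1$ and $d_{-i}=\hat d_{-i}=-1$, with all other entries zero. Then
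\[
0\le d^\top Hd=\tau\big(6x_i^2-2+O(T^{-1/2})\big),
\]
so $x_i$ is not near $0$. Thus $x_\ell=\xi_\ell+O(1/T)$ for some assignment $\xi$. By \eqref{eq:mon}, $g(y_c)/\rho=t_c+O(1/T)$. As $g\ge0$, the assignment is satisfying, and \eqref{eq:g} gives
\[
Ty_c=\pm\sqrt{2t_c/(2-p)}+O(1/T).
\]
Now take $d$ equal to $1$ at monitor $c$, $-\sigma$ at one hub, and zero elsewhere. Then \eqref{eq:hess} gives
\[
0\le d^\top Hd=\frac\eta T\big(Tg'(y_c)+O(T^{-1/2})\big),
\]
so the sign of $y_c$ is positive. Hence $y_c$ is within $O(T^{-2})$ of its value in $V^\xi$. Together with Lemma \ref{lem:locate}, this yields $\|V-V^\xi\|_*=O(\mu/T)$, and $V\in\UU_\xi$.

\textit{Each $\UU_\xi$ contains exactly one solution, and it is stable.} By \eqref{eq:coords}, throughout $\UU_\xi$ we have $|s_i|\le\mu$, $|z_\ell-u_\ell|\le\tau/T$, and
\begin{align*}
x_\ell&=\xi_\ell+O(T^{-3/4}),\\
Ty_c&=\sqrt{2t_c/(2-p)}+O(T^{-1/4}).
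\end{align*}
So the sets $\UU_\xi$ are disjoint subsets of $\VV$ on which Lemma \ref{lem:hess} applies. Since $\sqrt{2(2-p)t_c}>\sqrt{2/3}$, \eqref{eq:hess} and \eqref{eq:g} give
\begin{equation}
\label{eq:strong}
d^\top Hd\ge\tfrac12\|d\|_*^2\quad\text{on }\UU_\xi,\text{ for all }d\in w^\perp .
\end{equation}
At $V^\xi$, \eqref{eq:sum} gives $G_\ell+\hat G_\ell=b_2\rho^2+O(\tau\rho/T)$. Also $\hat G_\ell=O(\rho)$ and $G_c=-\eta u_0$. For $d\in w^\perp$, \eqref{eq:coords} then shows that
\begin{align*}
\nabla\Phi(V^\xi)^\top d&=\sum_\ell(G_\ell+\hat G_\ell)d_\ell+\sum_\ell\hat G_\ell(\hat d_\ell-d_\ell)\\
&\quad+\sum_cG_cd_c=O(\mu/T)\|d\|_* .
\end{align*}
On the relative boundary of $\UU_\xi$, we therefore have
\[
\Phi-\Phi(V^\xi)\ge\tfrac14\mu^2T^{-3/2}-O(\mu^2T^{-7/4})>0 .
\]
The minimum of $\Phi$ on $\UU_\xi$ is thus interior, and is a solution. By \eqref{eq:strong}, it is stable and is the only solution in $\UU_\xi$. This proves Statement 1).

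All deviations in $\UU_\xi$ are $O(1/T)$, which gives Statement 2). Statement 3) holds by construction. For Statement 4), let $D$ be the denominator of $p$. Take $T$ to be a $D$-th power and, if $q<2$, take $a$ to be the $D$-th power of a rational number; such values are dense. Then $a^p$ is rational, and the formulas above give rational data of the stated size. In Remark \ref{rem:shift}, an integer $K=O(a/(\eta\sigma))$ suffices.
\end{proof}

\begin{corollary}\textbf{(Lower bounds).}
For every critical pair $(p,q)$, the following statements hold for DCmGs with exponents in $\{p,q\}$:
\begin{enumerate}
\item For each $N=6n\ge12$, some $N$-node DCmG has exactly $2^{N/6}$ stable solutions. One admissible tuning makes them all locally exponentially stable.
\item If $p$ and $q$ are rational, it is strongly NP-hard to decide whether a stable solution exists. The same holds for deciding whether \eqref{eq:loop} has a Lyapunov stable equilibrium for some admissible tuning. Counting stable solutions is \#P-hard.
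\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:sat} with Lemma \ref{lem:loop}. For Statement 1), take $m=0$. For Statement 2), use that satisfiability with at most three literals per clause is NP-complete \cite{GJ}, and that counting the satisfying assignments is \#P-complete \cite{Valiant}.
\end{proof}

\begin{remark}\textbf{(Order of growth).}
For a fixed rational pair, exponential growth is the most that can occur. Substitute $V_i=X_i^D$, where $D$ is a common denominator of $p$ and $q$, and clear negative powers. Stable solutions become nonsingular zeros of $N+1$ polynomials of bounded degree in $(X,\epsilon)$. B\'ezout's theorem bounds their number by $C^N$, with $C$ depending only on $p$ and $q$.
\end{remark}

\begin{remark}\textbf{(Voltage spread and margins).}
For $p=0.96$ and $q=1.04$, one can take $a<1.09$. All stable solutions of the hard instances then lie within $\pm5\%$ of a single nominal voltage. Both of our constructions are nevertheless worst-case. Their parameters can span many orders of magnitude, and we claim no stability margin of practical size.
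\end{remark}

\section{Examples}
\label{sec:ex}
\subsection{A bistable two-node DCmG}
Take $V_{ref}=\one$, ratings in the ratio $4:1$, and one line of conductance $(144-256\rho^2)/25$, where now $\rho=0.01$. Let
\[
f_1(V_1)=\frac{192(1-\rho^2)}{V_1},\qquad f_2(V_2)=47-48\rho^2+V_2^3 ,
\]
so that the exponents are $0$ and $4$. The points of $\VV$ are $V=(1+x,\,1-4x)$, and direct expansion gives
\[
\frac{d\Phi}{dx}=\frac{64\,x\,(x^2-\rho^2)(1+4x)}{1+x}.
\]
The solutions $x=\pm0.01$ are stable, while $x=0$ and $x=-1/4$ are not semistable. On a $48$~V base, the stable voltage pairs are $(48.48,\,46.08)$~V and $(47.52,\,49.92)$~V.

\subsection{Unstable solutions with constant power loads}
Take $w=V_{ref}=\one\in\Rset^2$, a unit line, and identical loads $f_i=YV_i+P/V_i$ with $P>0$. For $V=(1+x,\,1-x)$,
\[
\frac{d\Phi}{dx}=2x\Big(2+Y-\frac{P}{1-x^2}\Big).
\]
If $P<2+Y$, there are three solutions, and only $x=0$ is semistable, in agreement with Theorem \ref{thm:class}. If $P>2+Y$, the only solution is $x=0$, and it is not semistable.

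In the notation of \cite[Theorem III.1]{NTF}, this DCmG has $V^*=\one$ and $\Delta=\|P_{cri}P_L^*\|_\infty=0$ for every $P$, because the entries of $P_{cri}$ have both signs and cancel. As worded in the arXiv version, that theorem would then exclude all positive solutions other than $V^*$. Its hypothesis therefore needs strengthening. We have not used that theorem.

\section{Conclusions}
\label{sec:concl}
Under current sharing and voltage balancing, the load exponents guarantee at most one stable solution exactly when they lie in $[1,\infty)$ or in $(-\infty,1]\cup[2,3]$. In those cases a convex program characterizes that solution. Every other set of exponents allows multistability in arbitrarily narrow bands. With two reference levels, it also allows exponentially many stable solutions, and rational critical pairs make the existence problem strongly NP-hard. It remains open whether these last two phenomena occur, for a fixed pair of exponents, in an arbitrarily narrow band around one voltage. For $q>3$, we do not know whether a bounded voltage ratio suffices.

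\appendix[Proof of Lemma \ref{lem:loop}]
We linearize \eqref{eq:loop} at a solution and reuse the state symbols for deviations. The matrix $[f']$ is evaluated at that solution.

\textit{Statement 1):} The matrix $M=[w]^{-1}\LL_c^2[w]^{-1}$ is positive semidefinite with range $w^\perp$. For real $s>0$, define
\begin{align*}
Z(s)&=\operatorname{diag}\Big(\frac{s(s-\beta_i)}{\gamma_i-\alpha_is}\Big)+\frac Ms\succ0,\\
\Gamma(s)&=sC_t+[f']+B(R+sL)^{-1}B^\top+Z(s)^{-1}.
\end{align*}
Suppose $\Gamma(s)V=0$ with $V\ne0$. Set $I_t=-Z(s)^{-1}V$, $I=(R+sL)^{-1}B^\top V$, $\Omega=\LL_c[w]^{-1}I_t/s$, and $v=-(V+\omega)/s$. Substitution shows that this is an eigenvector of the linearization with eigenvalue $s$, and $\one^\top\Omega=0$.

Now let $d\in w^\perp$ satisfy $d^\top Hd<0$. With $M^\dagger$ the pseudoinverse of $M$,
\[
0\le d^\top Z^{-1}d=\max_y\,(2d^\top y-y^\top Zy)\le s\,d^\top M^\dagger d .
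\]
Hence $d^\top\Gamma(s)d\to d^\top Hd<0$ as $s\to0$. The symmetric matrix $\Gamma(s)$ is positive definite for large $s$, so it is singular at some $s>0$. The linearization has a positive eigenvalue, and the equilibrium is unstable.

\textit{Statement 2):} We use the following fact \cite[Ch. 2]{KKO}. If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz, then the system $\dot x=A_{11}x+A_{12}y$, $\nu\dot y=A_{21}x+A_{22}y$ is exponentially stable for all small $\nu>0$.

Choose $\kappa>0$ with $\kappa+f_i'>0$ at all nodes and at all the given solutions. Set $\alpha_i=-\kappa/\nu_1$, $\beta_i=-1/\nu_1$, and $\gamma_i=1/\nu_1$, which is admissible for $0<\nu_1<\kappa$. First hold $\omega=0$. The fast variable is $I_t$, with $A_{22}$ equal to minus the identity, and the reduced system has $I_t=v-\kappa V$. Along it, $V^\top C_tV+v^\top v+I^\top LI$ has derivative
\[
-2\sum_i(\kappa+f_i')V_i^2-2I^\top RI .
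\]
If $V$ and $I$ vanish identically, so does $v$. By LaSalle's principle, the reduced system is Hurwitz. Fix $\nu_1$ so small that the system with $\omega=0$ is Hurwitz at each given solution.

Next take $\LL_c=\nu_2\LL_0$, where $\LL_0$ is the Laplacian of any connected graph, and put $\Theta=\nu_2\Omega$. Then $\omega=[w]^{-1}\LL_0\Theta$ and $\dot\Theta=\nu_2^2\LL_0[w]^{-1}I_t$. The system of the previous paragraph is now the fast one. For constant $\omega$, its steady state has $V=-\omega$ and $I_t=HV$. In the time $\nu_2^2t$, the reduced dynamics on $\one^\perp$ have the matrix
\[
-\LL_0[w]^{-1}H[w]^{-1}\LL_0 .
\]
It is negative definite on $\one^\perp$, because $[w]^{-1}\LL_0$ maps $\one^\perp$ bijectively onto $w^\perp$. Any sufficiently small $\nu_2$ therefore makes all the given equilibria locally exponentially stable. \hfill$\square$

\end{document}
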